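\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\def \R {\mathcal{R}}
\def \V {\mathcal{V}}
\def \OO {\mathcal{O}}
\def \one {\mathbf{1}}
\def \OPT {\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A Simpler Analysis of Online Constrained K-Means\\ by Decoupling Violation from Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online constrained k-means (CoKe) labels a stream of $N$ instances while asking every cluster to reach a prescribed size. Its main theorem says that both the regret and the violation of the size constraints are $\OO(\sqrt{N})$ in expectation under a stochastic order. The original proof bounds a weighted sum of the two and then separates them by repairing the online solution into a feasible one. We give a simpler proof that never couples them. The dual variable of a cluster counts its deficit, and one inequality shows that the projection erases very little of this count. Summing the updates then bounds the violation, with no probability and no reference to the optimal assignment. The regret follows from the standard telescoping sum and a variance bound. The proof is self-contained, covers balanced clustering and signed similarities, and bounds the violation for \textit{every} arrival order. Its condition on the radius of the dual domain is the best possible in the worst case.
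\end{abstract}

\section{Introduction}

Clustering provides pseudo labels for unsupervised representation learning, but it can collapse to one large cluster. Qian et al.~\cite{coke} prevent the collapse with a lower bound on each cluster size. Their method, CoKe, keeps a dual variable for each cluster, sends each instance to the cluster with the largest sum of similarity and dual variable, and updates the dual variables by a projected gradient step. Theorem~1 of~\cite{coke} guarantees expected regret and expected violation of order $\sqrt{N}$.

The harder half of that theorem is the violation. In~\cite{coke}, the gradient descent inequality is proved for an arbitrary dual comparator, which is then concentrated on the most violated constraint. This controls only a weighted sum of regret and violation. Since an infeasible assignment can have negative regret, a \textit{lower} bound on the regret is needed as well. It is obtained by shrinking the online assignment, redistributing the freed mass to restore feasibility, and comparing the result with the optimum. Finally, the two inequalities are solved for the violation.

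In this work, we show that this detour can be removed. Without the projection, the change in a dual variable would be exactly the learning rate times the deficit of its cluster. Dual variables are bounded by construction, so it suffices to know how much the projection subtracts. It subtracts nothing unless the step drives the dual variable of the winning cluster below zero. In that case the winner had a dual variable close to zero. Hence \textit{all} dual variables were small, since otherwise another cluster would have won, and little has to be subtracted.

Based on this observation, the violation is bounded by a few deterministic lines. The regret then needs only the comparator $0$. We also include a short variance bound for the dependence among shuffled instances, which the original proof does not address.

\section{Related Work}\label{sec:related}
The assignment rule of CoKe is reused for deep clustering in~\cite{secu}. A similar bias update for mixture-of-experts routing is studied in~\cite{hanzhong} with guarantees of a different kind. Below we review the two lines of work that our proof borrows from.

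\subsection{Online Allocation}
Agrawal and Devanur~\cite{ad} reduce online stochastic convex programming to online learning of dual variables. They treat a random permutation by comparing the mean of the remaining instances with the overall mean, using concentration for sampling without replacement. The regret half of our proof is their argument combined with the analysis of gradient descent by Zinkevich~\cite{zinkevich}. We only replace concentration by a second moment, and we claim no new idea for that half.

The closest work for the violation is by Li, Sun and Ye~\cite{lsy}, who control it in online linear programming through a deterministic bound on the dual iterates. Their bound is inversely proportional to the slack of a strictly feasible solution, and balanced clustering has no such slack. Their method also has no cap on the norm of the dual variables, whereas the cap in CoKe can erase part of the recorded deficit.

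\subsection{Queues and Cup Games}
Reading a dual variable as a backlog is the virtual queue technique~\cite{neely}, which is applied to minimal selection fractions in~\cite{llj}. When all similarities are equal and the cap is removed, CoKe becomes the greedy strategy in a cup game, where water is poured into cups and the fullest cup is drained~\cite{adler,bfk}. A familiar observation in that game is that the total water can grow only when the fullest cup is nearly empty. Our case distinction is this observation. What we add is its use for CoKe, where similarities perturb the choice, and the inequality that accounts for the cap (Eqn.~\ref{eq:key}).

\section{Proposed Analysis}\label{sec:method}

\subsection{Objective for Online Assignment}
There are $N$ instances and $K$ clusters. The $i$-th arriving instance has a similarity vector $s_i\in\mathbb{R}^K$, and $D$ is a number such that
\[s_{i,k}-s_{i,l}\leq D\quad\text{for all } i,k,l.\]
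For the unit-norm representations and centers in~\cite{coke}, one can take $D=2$. The size bounds satisfy $\gamma_k\geq 0$ and $\sum_k\gamma_k\leq N$, and we write $p=(\gamma_1,\dots,\gamma_K)/N$. The offline problem is
\begin{equation}\label{eq:lp}
\max_{\mu}\ \sum_i\ip{s_i}{\mu_i}\quad s.t.\quad \forall k\quad\sum_i\mu_{i,k}\geq\gamma_k,
\end{equation}
where each $\mu_i$ is a probability vector over the clusters. Given an optimal solution $\mu^*$, which may be fractional, the regret and the violation of an assignment $\mu$ are
\[\R(\mu)=\sum_i\ip{s_i}{\mu_i^*-\mu_i},\qquad \V(\mu)=\max_k\Big\{\gamma_k-\sum_i\mu_{i,k}\Big\}.\]

By a \textit{stochastic order} we mean a uniformly random permutation of an arbitrary fixed data set. We choose $\mu^*$ before shuffling and let each of its rows travel with its instance. The i.i.d.\ model is covered by conditioning on the multiset of samples.

\subsection{Regret and Violation}
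Let $\Delta_\tau=\{\rho\in\mathbb{R}^K:\rho\geq0,\ \|\rho\|_1\leq\tau\}$ and fix any $\rho^0\in\Delta_\tau$. At the $i$-th iteration, CoKe computes
\begin{align}
&\mu_i=e_j,\quad\text{where } j=\arg\max_k\ \big(s_{i,k}+\rho_k^{i-1}\big),\label{eq:assign}\\
&z^i=\rho^{i-1}-\eta(\mu_i-p),\qquad \rho^i=\Pi_{\Delta_\tau}(z^i).\label{eq:update}
\end{align}
Here $e_j$ is the $j$-th one-hot vector, ties are broken by any fixed rule, and $\Pi$ is the Euclidean projection. The projection is the usual soft thresholding~\cite{duchi},\footnote{The vector $x=[z-\theta\one]_+$ minimizes $\frac12\|y-z\|_2^2+\theta\|y\|_1$ over $y\geq0$, one coordinate at a time. For the least admissible $\theta$, either $\theta=0$ or $\|x\|_1=\tau$. Thus $\theta\|x\|_1\geq\theta\|y\|_1$ for every $y\in\Delta_\tau$, and so $\|x-z\|_2\leq\|y-z\|_2$.}
\begin{equation}\label{eq:proj}
\rho^i=[z^i-\theta_i\one]_+,\qquad \theta_i=\min\big\{\theta\geq0:\ \|[z^i-\theta\one]_+\|_1\leq\tau\big\},
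\end{equation}
where $[\cdot]_+$ takes the positive part of each coordinate.

The following is Theorem~1 of~\cite{coke} with explicit constants. The proof there takes $\tau$ sufficiently large, and we specify how large.

\begin{thm}\label{thm:1}
Let $\tau>\tau_0:=(K-1)D$ and $\eta=\tau/\sqrt{2N}$. For every arrival order,
\[\V(\mu)\leq\Big(1+\frac{\tau}{2(\tau-\tau_0)}\Big)\sqrt{2N}.\]
For the stochastic order,
\[E[\R(\mu)]\leq(2+\sqrt2)\,\tau\sqrt{N}.\]
In particular, $E[\R(\mu)]\leq\OO(\sqrt N)$ and $E[\V(\mu)]\leq\OO(\sqrt N)$.
\end{thm}

\paragraph{Remark} Theorem~\ref{thm:1} holds for all $N$ and all feasible size bounds, including the balanced case $\sum_k\gamma_k=N$. With $\tau\geq2\tau_0$, no cluster misses its bound by more than $2\sqrt{2N}$ instances, however the data are ordered. Since $\rho^0$ is arbitrary, dual variables can be carried over from an earlier epoch. The whole proof is in Appendix~\ref{app:thm}.

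\subsection{Updating without the Cap}
Qian et al.\ observe that the dual variables stay bounded in their experiments, and their implementation drops the cap $\|\rho\|_1\leq\tau$. For updates with one instance at a time, our argument justifies this choice.

\begin{cor}\label{cor:1}
Let $\eta>0$ and $\rho^0=0$, and replace the projection by $\rho^i=[z^i]_+$. For every arrival order, we have $\|\rho^i\|_1\leq B:=\tau_0+K\eta$ for all $i$, and $\V(\mu)\leq B/\eta$. For the stochastic order, $E[\R(\mu)]\leq\eta N+2B\sqrt N$. If $\tau\geq B$, this update coincides with Eqn.~\ref{eq:update}.
\end{cor}

\section{Comparison}\label{sec:comp}

\subsection{Radius of the Dual Domain}
First, we check that the condition $\tau>\tau_0$ cannot be weakened. Let $K\geq2$, $\gamma_k=N/K$, $\rho^0=0$ and $s_i=\frac D2(1,-1,\dots,-1)$ for all $i$, and let ties go to the smallest index. Suppose that $0<\tau\leq\tau_0$. As long as cluster $1$ has won every instance, the other $K-1$ dual variables are equal by Eqn.~\ref{eq:proj}. Each of them is then at most $\tau/(K-1)\leq D$, so cluster $1$ wins again. Therefore $\V(\mu)=N/K$ in every order. Theorem~\ref{thm:1} thus covers every radius for which the guarantee holds on all inputs.

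\subsection{Comparison with the Original Proof}
Table~\ref{ta:steps} lists the ingredients of the two proofs. The first four rows carry the violation bound in~\cite{coke}. They are replaced by a single estimate of the threshold $\theta_i$.

\begin{table}[!ht]
\centering
\begin{tabular}{|l|c|c|}\hline
Ingredient&Proof in~\cite{coke}&This work\\\hline
Dual comparator chosen in hindsight&\checkmark&\\
Joint inequality for regret and violation&\checkmark&\\
Repair of $\mu$ into a feasible solution&\checkmark&\\
Lower bound on the regret&\checkmark&\\\hline
Bound on the threshold $\theta_i$&&\checkmark\\
Telescoping of squared norms&\checkmark&\checkmark\\\hline
Dependence between $\rho^{i-1}$ and $\mu_i^*$&not treated&variance bound\\\hline
\end{tabular}
\caption{Ingredients of the two proofs of Theorem~\ref{thm:1}.}\label{ta:steps}
\end{table}

The last row concerns the term $E\ip{\rho^{i-1}}{p-\mu_i^*}$, which is discarded in~\cite{coke} because $E[p-\mu_i^*]\leq0$. The two factors are dependent, so the original proof also needs an additional argument at this point. Ours adds $2\tau\sqrt N$ to the regret bound $\tau\sqrt{2N}$ given in the appendix of~\cite{coke}. That smaller constant is recovered from Corollary~\ref{cor:1} when $\rho^0=0$, $\tau\geq6\tau_0$ and $N\geq18K^2$, since then $B\leq\tau/3$.

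For the violation, the appendix of~\cite{coke} arrives at $E[\V(\mu)]\leq\sqrt{2N}/(1-\tau_1/\tau)$, where $\tau_1=K\,\OPT/\min_k\gamma_k$ and $\OPT$ is the value of Eqn.~\ref{eq:lp}. Because $\min_k\gamma_k\leq N/K$, we have $\tau_1\geq\tau_0$ as soon as the average optimal similarity $\OPT/N$ is at least $D/K$. In that case our bound is at most $3/2$ times theirs, and it holds for every order. For signed similarities, $\tau>\tau_1$ alone is not sufficient, since the example above has $\OPT\leq0$.

\section{Conclusion}\label{sec:conclude}
We give a direct proof of the guarantee for online constrained k-means. The size constraints are enforced by the dual update alone, and the stochastic order matters only for the regret. The same argument explains why the cap on the dual variables can be dropped. Our regret bound, like the original one, assumes fixed representations and centers. Extending it to those that change within an epoch is left for future work.

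{\small
\begin{thebibliography}{99}\itemsep=-1pt

\bibitem{adler}
Micah Adler, Petra Berenbrink, Tom Friedetzky, Leslie~Ann Goldberg, Paul Goldberg, and Mike Paterson.
\newblock A proportionate fair scheduling rule with good worst-case performance.
\newblock In {\em SPAA}, 2003.

\bibitem{ad}
Shipra Agrawal and Nikhil~R. Devanur.
\newblock Fast algorithms for online stochastic convex programming.
\newblock In {\em SODA}, 2015. arXiv:1410.7596.

\bibitem{bfk}
Michael~A. Bender, Mart\'in Farach-Colton, and William Kuszmaul.
\newblock Achieving optimal backlog in multi-processor cup games.
\newblock In {\em STOC}, 2019. arXiv:1904.02861.

\bibitem{duchi}
John Duchi, Shai Shalev-Shwartz, Yoram Singer, and Tushar Chandra.
\newblock Efficient projections onto the $\ell_1$-ball for learning in high dimensions.
\newblock In {\em ICML}, 2008.

\bibitem{hanzhong}
X.~Y. Han and Yuan Zhong.
\newblock A theoretical framework for auxiliary-loss-free load balancing of sparse mixture-of-experts in large-scale AI models.
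\newblock arXiv:2512.03915, 2025.

\bibitem{llj}
Fengjiao Li, Jia Liu, and Bo Ji.
\newblock Combinatorial sleeping bandits with fairness constraints.
\newblock arXiv:1901.04891, 2019.

\bibitem{lsy}
Xiaocheng Li, Chunlin Sun, and Yinyu Ye.
\newblock Simple and fast algorithm for binary integer and online linear programming.
\newblock In {\em NeurIPS}, 2020. arXiv:2003.02513.

\bibitem{neely}
Michael~J. Neely.
\newblock {\em Stochastic Network Optimization with Application to Communication and Queueing Systems}.
\newblock Morgan \& Claypool, 2010.

\bibitem{secu}
Qi Qian.
\newblock Stable cluster discrimination for deep clustering.
\newblock In {\em ICCV}, 2023. arXiv:2311.14310.

\bibitem{coke}
Qi Qian, Yuanhong Xu, Juhua Hu, Hao Li, and Rong Jin.
\newblock Unsupervised visual representation learning by online constrained k-means.
\newblock In {\em CVPR}, 2022. arXiv:2105.11527.

\bibitem{zinkevich}
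Martin Zinkevich.
\newblock Online convex programming and generalized infinitesimal gradient ascent.
\newblock In {\em ICML}, 2003.

\end{thebibliography}
}

\appendix

\section{Theoretical Analysis}

\subsection{Proof of Theorem~\ref{thm:1}}\label{app:thm}
\begin{proof}
\textbf{Violation.} Let $\epsilon=\eta/(\tau-\tau_0)$, so that the desired bound reads $\V(\mu)\leq\tau/\eta+\epsilon N$. Since $\V(\mu)\leq N$, we may assume $\epsilon\leq1$. We claim that $\theta_i\leq\epsilon\eta$ for every $i$.

Let $j$ be the winner at iteration $i$. Only the $j$-th coordinate of $z^i$ can be negative. If it is not, then $\|z^i\|_1=\|\rho^{i-1}\|_1-\eta(1-\sum_kp_k)\leq\tau$ and $\theta_i=0$. If it is, then $\rho_j^{i-1}<\eta$. Because $j$ won, every $k$ then has $\rho_k^{i-1}\leq\rho_j^{i-1}+D\leq\eta+D$. Hence, for $k\neq j$,
\begin{equation}\label{eq:key}
z_k^i-\epsilon\eta\ =\ \rho_k^{i-1}-\epsilon\eta+\eta p_k\ \leq\ (1-\epsilon)\rho_k^{i-1}+\epsilon D+\eta p_k.
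\end{equation}
These $K-1$ right-hand sides are nonnegative, and their sum is at most $(1-\epsilon)\tau+\epsilon\tau_0+\eta=\tau$. So $\|[z^i-\epsilon\eta\one]_+\|_1\leq\tau$, which proves the claim.

By Eqn.~\ref{eq:proj}, we now have $\rho_k^i-\rho_k^{i-1}\geq\eta(p_k-\mu_{i,k}-\epsilon)$ for all $i$ and $k$. Summing over $i$ gives
\begin{equation}\label{eq:count}
\eta\Big(\gamma_k-\sum_i\mu_{i,k}-\epsilon N\Big)\leq\rho_k^N-\rho_k^0\leq\tau,
\end{equation}
which is the desired bound.

\medskip
\noindent\textbf{Regret.} Let $q=\frac1N\sum_i\mu_i^*$ and $w_i=q-\mu_i^*$. Eqn.~\ref{eq:assign} gives $\ip{s_i}{\mu_i^*-\mu_i}\leq\ip{\rho^{i-1}}{\mu_i-\mu_i^*}$, and the feasibility of $\mu^*$ gives $q\geq p$. Therefore
\begin{equation}\label{eq:split}
\R(\mu)\leq\sum_i\ip{\rho^{i-1}}{\mu_i-p}+\sum_i\ip{\rho^{i-1}}{w_i}.
\end{equation}
For the first sum, Eqn.~\ref{eq:proj} and $\|\mu_i-p\|_2^2\leq2$ imply
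\[\|\rho^i\|_2^2\leq\|z^i\|_2^2\leq\|\rho^{i-1}\|_2^2-2\eta\ip{\rho^{i-1}}{\mu_i-p}+2\eta^2.\]
By telescoping, that sum is at most $\|\rho^0\|_2^2/(2\eta)+\eta N\leq\tau\sqrt{2N}$.

For the second sum, note that $E\|w_i\|_2^2=E\|\mu_i^*\|_2^2-\|q\|_2^2\leq1$. The $w_i$ are exchangeable and add up to zero, so expanding $E\|\sum_iw_i\|_2^2=0$ shows that $E\ip{w_i}{w_l}\leq0$ for $i\neq l$. Thus the average $\bar w_i$ of $w_i,\dots,w_N$ satisfies $E\|\bar w_i\|_2^2\leq1/(N-i+1)$. The first $i-1$ arrivals determine both $\rho^{i-1}$ and $\bar w_i$, and given these arrivals the mean of $w_i$ is $\bar w_i$. By the Cauchy--Schwarz inequality and $\|\rho^{i-1}\|_2\leq\tau$,
\begin{equation}\label{eq:shuffle}
\sum_iE\ip{\rho^{i-1}}{w_i}=\sum_iE\ip{\rho^{i-1}}{\bar w_i}\leq\sum_i\frac{\tau}{\sqrt{N-i+1}}\leq2\tau\sqrt N.
\end{equation}
Adding the two bounds completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:1}}
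\begin{proof}
Consider the same two cases, with $j$ the winner at iteration $i$. If $z_j^i\geq0$, then $\|\rho^i\|_1\leq\|\rho^{i-1}\|_1$. Otherwise $\rho_j^i=0$ and $\rho_k^i\leq\eta+D+\eta p_k$ for $k\neq j$, so $\|\rho^i\|_1\leq(K-1)(\eta+D)+\eta=B$. By induction, $\|\rho^i\|_1\leq B$ for all $i$.

Eqn.~\ref{eq:count} now holds with $\epsilon=0$ and with $B$ in place of $\tau$, which bounds the violation. The first sum in Eqn.~\ref{eq:split} is at most $\eta N$ because $\rho^0=0$, and Eqn.~\ref{eq:shuffle} holds with $B$ in place of $\tau$, which bounds the regret. Finally, if $\tau\geq B$, then Eqn.~\ref{eq:proj} gives $\theta_i=0$ at every iteration, so the two updates coincide.
\end{proof}

\end{document}
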